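# A SHORT PROOF OF THE LIMIT THEOREM FOR INTERVAL QUANTILE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we give an elementary proof of the limit theorem of Zhu, Zhang and Xu (2018) for their rank estimator of interval quantile dependence. An exact identity splits the linearization error into three terms, which we bound with binomial moments and Hölder's inequality. No empirical process theory is used. When both sets of quantile levels are finite unions of intervals, the proof covers every bivariate distribution with continuous marginals. The estimator is then asymptotically normal at rate root-$n$, and $n$ times the estimator has a distribution-free limit if the index vanishes. When a set of levels is finite, we need a continuity condition and, for the second limit, a tail condition; that limit may then depend on the distribution. The original statement is false for some sets of levels. We determine exactly which, and prove it in full for all the others.

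*MSC 2020 subject classifications:* Primary 62G20, 62G10; secondary 62H20.

*Keywords and phrases:* empirical copula, independence, quantile dependence, rank test.

## 1. Introduction

Suppose we observe $n$ independent copies of a pair $(Y_1,Y_2)$ with continuous marginal distribution functions $F_1$ and $F_2$. Given two sets of quantile levels $\mathcal I_1,\mathcal I_2\subseteq(0,1)$, Zhu, Zhang and Xu [11] considered the hypothesis

$$H_0:\ Q_{Y_1\mid Y_2=Q_{Y_2}(v)}(u)=Q_{Y_1}(u)\quad\text{for }(u,v)\in\mathcal I_1\times\mathcal I_2, \tag{1.1}$$

where $Q$ denotes a quantile function. They proposed an index $q$ of departure from $H_0$ and a rank estimator $\hat q$, both recalled in Section 2.1. Under conditions on the marginal densities, their Theorem 1 makes two assertions.

**(a)** If $H_0$ is false, then $q>0$ and $n^{1/2}(\hat q-q)\to_d N\{0,4\operatorname{var}(Z)\}$ for an explicit random variable $Z$.

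**(b)** If $H_0$ is true, then $q=0$ and $n\hat q\to_d\int B^2\,d\nu$. Here $B$ is a tied-down Brownian sheet and $\nu$ is a weight measure. The limit is a weighted sum of independent chi-square variables whose weights do not depend on the distribution of $(Y_1,Y_2)$.

The statistic $\hat q$ is of Blum–Kiefer–Rosenblatt type [5] with Anderson–Darling weights [1]. Weighted statistics of this kind were studied under independence in [7]. Without independence there are two difficulties: the marginals are estimated, and $\nu$ is infinite once a set of levels reaches 0 or 1.

The proof in [11] is in an online supplement, which we have not consulted. According to the main text, it relies on uniform convergence of sample quantiles. The shortest alternative known to us is to quote a limit theorem for the empirical copula process [9]. The weighted theorem in [3] requires a copula with continuous second derivatives obeying a growth bound, and its proof uses oscillation moduli and weighted quantile processes. The $L^p$ theorem in [6] requires only almost everywhere continuous first derivatives, but it concerns finite measures.

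In this article we bound the expected error at each fixed pair of levels and then integrate. We never take a supremum over levels or expand a sample quantile. One expansion gives both limits, and when the sets of levels are unions of intervals it needs no smoothness assumption.

Several ingredients are known. The linear term is the usual one for the empirical copula [9]. Mean-square comparison of rank scores with independent scores goes back to Hájek [8], and conditioning on one coordinate to make the other independent is the basic device for induced order statistics [4]. Approximation in $L^1$ is used in place of smoothness by Beare and Kaji [2] for the P–P process, and our Lemma 2 rests on the same idea.

Assertion (b) cannot be proved as stated for all sets of levels. For some sets $H_0$ does not imply $q=0$, and for finite $\mathcal I_1$ the limit can contain an extra term. A related difficulty with estimated quantiles is noted in [10]. We prove (a) and (b) in full for every pair of sets for which they are valid, and we give corrected limits for the remaining pairs.

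Section 2 states the expansion and the limit theorem. Section 3 applies them to (1.1) and gives the counterexamples. Section 4 concludes, and the proofs are in the Appendices.

## 2. A Linear Expansion

### 2.1. Some notations

As in [11], each $\mathcal I_k$ is either a finite union of nondegenerate intervals with normalized Lebesgue measure $\mu_k$, or a finite set with normalized counting measure $\mu_k$. Put

$$w(u)=u(1-u),\qquad d\nu_k=d\mu_k/w,\qquad \mu=\mu_1\otimes\mu_2,\qquad\nu=\nu_1\otimes\nu_2 .$$

Note that $\int w^{-s}d\mu_k<\infty$ for every $s<1$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$. A bar denotes an average over $i=1,\dots,n$, and $K$ denotes constants that do not depend on $n$, $u$ or $v$.

Let $U=F_1(Y_1)$ and $V=F_2(Y_2)$. Their sample copies are $U_i$ and $V_i$, with ranks $R_i$ and $R_i'$. Define

$$a=I(U\le u)-u,\qquad b=I(V\le v)-v,\qquad D(u,v)=E(ab).$$

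The index is $q=\|D\|^2$.

For $1/n\le u<1-1/n$, let $\hat u=\lfloor nu\rfloor/n$. Set $\hat u=0$ below this range and $\hat u=1$ above it. We use only that $n\hat u$ is an integer and that

$$|\hat u-u|\le\min(1/n,\,u,\,1-u)\le 2w(u). \tag{2.1}$$

Define $\hat v$ likewise. The estimator is $\hat q=\|\hat D\|^2$, where

$$\hat a_i=I(R_i\le n\hat u)-\hat u,\qquad \hat b_i=I(R_i'\le n\hat v)-\hat v,\qquad \hat D=\overline{\hat a\hat b}.$$

This is the estimator of [11] except on an end cell of length $1/n$, where the weight is not integrable and [11] adopts the convention $\log0=0$. On that cell the sample covariance is at most $1/n$ in absolute value. Under the convention, the cells in each coordinate have total absolute weight $O(\log n)$. The two estimators therefore differ by $O(n^{-2}\log^2n)$, which affects neither limit. The same holds if one rounds upwards, as some formulas in [11] do.

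Finally, fix regular conditional distributions and put

$$g(u,v)=\operatorname{pr}(V\le v\mid U=u)-v,\qquad h(u,v)=\operatorname{pr}(U\le u\mid V=v)-u,$$

$$\xi=ab-D-ga-hb,\qquad Z=\int D\xi\,d\nu .$$

Then $E\xi=0$ and $|\xi|\le4$. The variable $Z$ is the population version of formulas (2.3)–(2.4) in [11].

### 2.2. The rationale

Let $\delta_i=\hat a_i-a_i$ and $\delta_i'=\hat b_i-b_i$ be the errors caused by ranking. Multiplying out gives

$$\hat D=\overline{ab}+\overline{\delta b}+\overline{\delta' a}+\overline{\delta\delta'}.$$

The $\hat a_i$ and the $\hat b_i$ sum to zero, so $\bar\delta=-\bar a$ and $\overline{\delta'}=-\bar b$. With $S_n=n^{1/2}\bar\xi$, we obtain the exact identity

$$r_n:=n^{1/2}(\hat D-D)-S_n=T_1+T_2+T_3, \tag{2.2}$$

where

$$T_1=n^{1/2}\,\overline{\delta\{b-g(u,v)\}},\qquad T_2=n^{1/2}\,\overline{\delta'\{a-h(u,v)\}},\qquad T_3=n^{1/2}\,\overline{\delta\delta'}.$$

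Apart from rounding, only about $n^{1/2}$ of the $\delta_i$ are nonzero, and they belong to observations with $U_i$ near $u$. For these observations $b_i-g(u,v)$ is nearly centered, so $T_1$ is small, and likewise $T_2$. Few observations are near both $u$ and $v$, so $T_3$ is small. Appendix A makes these statements precise.

### 2.3. Asymptotic properties

The following conditions concern finite sets of levels only. *Both are vacuous when $\mathcal I_1$ and $\mathcal I_2$ are unions of intervals.*

**(C1)** If $\mathcal I_1$ is finite, $g$ is continuous at $\mu$-almost every point. If $\mathcal I_2$ is finite, the same holds for $h$.

**(C2)** For some $\gamma\in(0,1/2]$, the following holds. If $\mathcal I_1$ is finite, then $|g(x,v)|\le Kw(v)^\gamma$ for $v\in\mathcal I_2$ and $x$ in a neighborhood of $\mathcal I_1$. If $\mathcal I_2$ is finite, then $|h(u,y)|\le Kw(u)^\gamma$ for $u\in\mathcal I_1$ and $y$ in a neighborhood of $\mathcal I_2$.

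They hold, for instance, whenever $(U,V)$ has a bounded continuous density. Some condition like (C1) is needed even to define $Z$, because a conditional distribution is not otherwise determined at a single point. Examples 3 and 4 show that neither condition can be dropped.

**Proposition 1.** *We have $Er_n^2\le K$. Under (C1), $\int Er_n^2\,d\mu\to0$. Under (C1) and (C2), $E\|r_n\|^2\to0$.*

Let $\Gamma(u,u')=\min(u,u')-uu'$. Let $B$ be the centered Gaussian process with covariance $\Gamma(u,u')\Gamma(v,v')$, and let $B_1$ and $B_2$ be Brownian bridges. Take the three to be independent, and put

$$G(u,v)=B(u,v)-g(u,v)B_1(u)-h(u,v)B_2(v).$$

**Theorem 1.** *Assume that the marginals are continuous and that (C1) holds.*

1. *We have $n^{1/2}(\hat q-q)\to_d N\{0,4\operatorname{var}(Z)\}$.*

2. *If $q=0$ and (C2) holds, then*
$$n\hat q\to_d\|G\|^2=_d\sum_j\lambda_j\chi_j^2(1).$$
*Here the $\chi_j^2(1)$ are independent and the $\lambda_j$ are the eigenvalues of the covariance operator of $G$ on $L^2(\nu)$. The limit has the law of $\|B\|^2$ if and only if $g=h=0$ $\mu$-almost everywhere. This is always so when neither $\mathcal I_k$ is finite, and the $\lambda_j$ then depend only on $(\mathcal I_1,\mathcal I_2)$.*

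A normal law with variance zero is understood as a point mass.

## 3. Application to Testing

In this section we adopt the standing assumptions of [11] that a joint density exists and that conditional quantiles are unique. Then (1.1) says that $h=0$ on $\mathcal I_1\times\mathcal I_2$. Since conditional distributions are determined only up to null sets, we read this $\mu$-almost everywhere.

Call $\mathcal I_2$ *anchored* if it is a finite union of intervals and every component of its closure contains 0 or 1. The sets $(0,1)$, $(0,c)$ and $(c,1)$ are anchored.

**Theorem 2.** *Under the assumptions of this section, the following hold.*

1. *If $\mathcal I_2$ is a union of intervals, then $q=0$ implies $H_0$, and (a) holds under (C1). If $\mathcal I_2$ is anchored, then $H_0$ is equivalent to $q=0$.*

2. *If $\mathcal I_1$ is a union of intervals and $\mathcal I_2$ is anchored, then (a) and (b) hold with no further condition.*

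3. *For every other pair $(\mathcal I_1,\mathcal I_2)$, assertion (b) fails for some distribution that satisfies all the assumptions of [11, Theorem 1].*

Examples 1 and 2 prove part 3. Examples 1–3 use copula densities $1+\theta\phi'(u)\psi'(v)$, where $\phi$ and $\psi$ vanish at 0 and 1 and $\theta>0$ is small enough to keep the density positive. Then

$$D=\theta\phi(u)\psi(v),\qquad g=\theta\phi'(u)\psi(v),\qquad h=\theta\phi(u)\psi'(v).$$

Conditions (C1) and (C2) hold when $\phi$ and $\psi$ are smooth on $[0,1]$.

The marginal conditions in [11] require that the density at the $\tau$-th quantile, and its derivative in $\tau$, be bounded away from zero and infinity. In every example we may meet them by transforming both marginals to have density $e^y/(e-1)$ on $(0,1)$. This changes neither the ranks nor $H_0$.

**Example 1: Levels that are not anchored.** Suppose $\mathcal I_2$ is not anchored, so that some component of its closure lies inside $(0,1)$. This includes every finite $\mathcal I_2$. Take $\phi=w$, and take $\psi$ smooth, equal to 1 near that component and to 0 near the others. Then $h=0$ on $\mathcal I_1\times\mathcal I_2$, so $H_0$ holds. Yet $q>0$, and $n\hat q\to\infty$ in probability.

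**Example 2: Finitely many quantiles.** Suppose $\mathcal I_1$ is finite. Take $\psi=w$, and take $\phi$ smooth with $\phi=0$ and $\phi'=1$ on $\mathcal I_1$. Then $H_0$ holds and $q=0$, but $g=\theta w(v)$ on $\mathcal I_1\times\mathcal I_2$. By (B.2) below, the limit of $n\hat q$ has mean $1+\theta^2\int w\,d\mu_2$. The limit claimed in (b) has mean 1.

**Example 3: The role of (C1).** Let $\mathcal I_1=\{1/2\}$, $\mathcal I_2=(0,1)$, $\phi(u)=\min(u,1-u)$ and $\psi=w$. Then $g(x,v)=\theta w(v)\operatorname{sign}(1/2-x)$. The estimates of Appendix A remain valid for $T_2$, for $T_3$ (the density is bounded), and for the first sum in (A.4). The second sum in (A.4) equals $-\theta w(v)n^{1/2}|\bar a|+O(n^{-1/2})$. Hence (B.1) gives

$$n^{1/2}(\hat q-q)=2n^{1/2}\bar Z-c\,n^{1/2}|\bar a|+o_p(1)$$

with $c>0$. The limit has negative mean, so it is not a centered normal law. Non-Gaussian limits at points of nondifferentiability also appear in [6, Example 4.2].

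**Example 4: The role of (C2).** Keep the same levels. Let $Y_1=Y_2\varepsilon$, where $Y_2$ is uniform on $(0,1)$ and $\varepsilon$ is an independent standard normal variable. Then $H_0$ holds and $q=0$. Given $Y_1=y$, the density of $Y_2$ is proportional to $s^{-1}\exp\{-y^2/(2s^2)\}$, which concentrates at 0 as $y\to0$. Thus (C1) holds with $g(1/2,v)=1-v$.

Condition (C2) is trivial for $v\in(\eta,1/2)$. By Theorem 1, the part of $n\hat q$ from this range converges in distribution to

$$4\int_\eta^{1/2}\{B(1/2,v)-(1-v)B_1(1/2)\}^2\,\frac{dv}{w(v)}.$$

This tends to infinity almost surely as $\eta\to0$. Therefore $n\hat q\to\infty$ in probability.

## 4. Concluding Remarks

In this article both limits of $\hat q$ are derived from the identity (2.2). When both sets of levels are unions of intervals, $n\hat q$ gives an asymptotically distribution-free test of $q=0$ for all continuous marginals. This is a test of (1.1) when $\mathcal I_2$ is anchored. When a set of levels is finite and (C1) and (C2) hold, the null law obtained from independent uniform samples is asymptotically correct exactly when $g=h=0$ $\mu$-almost everywhere. We have not examined the results of [11] on variance estimation, local alternatives or screening.

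## APPENDIX A: PROOF OF PROPOSITION 1

Put $k_n(t)=n^{1/2}/(1+nt^2)$. This kernel has integral $\pi$, and its mass outside $(-\eta,\eta)$ is at most $2/(n^{1/2}\eta)$.

**Lemma 1.** *Let $\Delta=n^{1/2}\,\overline{|\delta|}$. Then*

$$E\Delta^2\le Kw(u),\qquad E\Delta^4\le K, \tag{A.1}$$

$$n^{1/2}E(|\delta_1|\mid U_1,V_1)\le Kk_n(U_1-u). \tag{A.2}$$

*Proof.* Write $\delta_i=d_i-(\hat u-u)$, where $d_i=I(R_i\le n\hat u)-I(U_i\le u)$. Each indicator selects some number of the smallest $U_i$, so the nonzero $d_i$ share a sign. Hence $\overline{|d|}=|\bar d|=|\hat u-u-\bar a|$, and

$$\Delta\le n^{1/2}|\bar a|+2n^{1/2}|\hat u-u|.$$

The variable $n\bar a$ is a centered binomial, and $n(\hat u-u)^2\le2w(u)$ by (2.1). This gives (A.1).

If $d_1\ne0$, then $u$ lies within $1/n$ of the segment joining $U_1$ and $R_1/n$. Thus

$$|U_1-u|\le\rho:=|R_1/n-U_1|+1/n .$$

Given $(U_1,V_1)$, the variable $R_1-1$ is binomial with parameters $(n-1,U_1)$, so $E(1+n\rho^2\mid U_1,V_1)\le K$. Markov's inequality yields

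$$\operatorname{pr}(d_1\ne0\mid U_1,V_1)\le K/\{1+n(U_1-u)^2\}.$$

The term $|\hat u-u|\le1/n$ satisfies the same bound, which proves (A.2). □

The next lemma is the only step in this appendix that distinguishes intervals from finite sets.

**Lemma 2.** *Let*

$$J_n(v,v')=\int\!\!\int_0^1k_n(x-u)\,|g(x,v')-g(u,v)|\,dx\,d\mu_1(u).$$

*Under (C1), for $\mu_2$-almost every $v$, we have $J_n(v,v_n)\to0$ whenever $v_n\to v$. Under (C2), $J_n(v,v)\le Kw(v)^\gamma$ for $v\in\mathcal I_2$.*

*Proof.* Extend $g(\cdot,v)$ by zero outside $(0,1)$, and let $\|\cdot\|_1$ be the norm of $L^1(\mathbb R)$. Since $g(U,v)=E(b\mid U)$,

$$\|g(\cdot,v)\|_1\le E|b|=2w(v),\qquad\|g(\cdot,v')-g(\cdot,v)\|_1\le2|v'-v|.$$

If $\mathcal I_1$ is a union of intervals, then $\mu_1$ has a bounded density, so

$$J_n(v,v')\le K|v'-v|+K\int k_n(t)\,\|g(\cdot+t,v)-g(\cdot,v)\|_1\,dt .$$

The integral is at most $Kw(v)$, and it tends to zero because translation is continuous in $L^1$.

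If $\mathcal I_1$ is finite, the convergence follows from (C1), since $g$ is bounded and $k_n$ concentrates at zero. For the bound, apply (C2) on its neighborhood of $\mathcal I_1$. Outside that neighborhood $k_n(x-u)\le K$, so the remaining contribution is at most $K\|g(\cdot,v)\|_1+K|g(u,v)|\le Kw(v)^\gamma$. □

*Proof of Proposition 1.* Interchanging the coordinates turns $T_2$ into $T_1$, so it suffices to treat $T\in\{T_1,T_3\}$. In both cases $|T|\le2\Delta$, and (A.1) gives $Er_n^2\le K$. Put

$$t_n(v)=\int E|T|\,d\mu_1(u)\le K.$$

We first show that

$$t_n(v)\to0\ \ \mu_2\text{-a.e. under (C1)},\qquad t_n(v)\le Kw(v)^\gamma\ \text{ on }\mathcal I_2\text{ under (C2)}. \tag{A.3}$$

*Step 1: the term $T_1$.* Split

$$T_1=n^{-1/2}\sum_i\delta_i\{b_i-g(U_i,v)\}+n^{-1/2}\sum_i\delta_i\{g(U_i,v)-g(u,v)\}. \tag{A.4}$$

Given $U_1,\dots,U_n$, the $\delta_i$ are fixed and the variables $b_i-g(U_i,v)$ are independent and centered. The first sum therefore has second moment

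$$E[\delta_1^2\{b_1-g(U_1,v)\}^2]\le\min\{2E|\delta_1|,\,4Eb^2\}\le K\min\{n^{-1/2},w(v)\}.$$

For the second sum, use the triangle inequality, exchangeability and (A.2). Together these give

$$t_n(v)\le K\min\{n^{-1/4},w(v)^{1/2}\}+KJ_n(v,v),$$

and (A.3) follows from Lemma 2.

*Step 2: the term $T_3$.* We have $|T_3|\le2n^{1/2}\,\overline{|\delta'|}$. Hence (A.1), applied to the second coordinate, gives $t_n(v)\le Kw(v)^{1/2}$.

For the convergence, fix $v$, put $\eta=n^{-1/4}$, and take $n$ large enough that $v\pm\eta\in(0,1)$. Let $A=\{v-\eta<V_1\le v+\eta\}$. Then

$$E|T_3|\le2n^{1/2}E\{|\delta_1|I(A)\}+2n^{1/2}E\{|\delta_1'|I(A^c)\}.$$

Apply (A.2) to each term, noting that $\operatorname{pr}(A\mid U_1=x)=2\eta+g(x,v+\eta)-g(x,v-\eta)$. This yields

$$t_n(v)\le K\{\eta+J_n(v,v+\eta)+J_n(v,v-\eta)\}+K/(n^{1/2}\eta),$$

which tends to zero by Lemma 2. Thus (A.3) holds.

*Step 3: the weights.* By (A.1) and Hölder's inequality,

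$$ET^2\le Kw(u)\qquad\text{and}\qquad ET^2\le(E|T|)^{2/3}(ET^4)^{1/3}\le K(E|T|)^{2/3}.$$

Take the geometric mean of these two bounds and use Hölder's inequality again:

$$\int ET^2\,d\nu_1\le K\int w^{-1/2}(E|T|)^{1/3}d\mu_1\le K\Big(\int w^{-3/4}d\mu_1\Big)^{2/3}t_n(v)^{1/3}\le Kt_n(v)^{1/3}.$$

Now integrate over $v$, and apply (A.3) and dominated convergence. Integration against $\mu_2$ gives $\int ET^2d\mu\to0$, because $\mu_1\le\nu_1$. Under (C2), integration against $\nu_2$ gives $E\|T\|^2\to0$, because $\int w^{\gamma/3}d\nu_2<\infty$. □

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1, part 1.* Put $m=\{w(u)w(v)\}^{1/2}$, so that $\int m\,d\nu<\infty$. The Cauchy–Schwarz inequality and (2.1) give $|D|\le m$ and $|\hat D|\le\{w(\hat u)w(\hat v)\}^{1/2}\le3m$. In particular, $Z$ is bounded and centered. By (2.2),

$$n^{1/2}(\hat q-q)=\int(S_n+r_n)(\hat D+D)\,d\nu=2n^{1/2}\bar Z+\int\{r_n(\hat D+D)+S_n(\hat D-D)\}\,d\nu. \tag{B.1}$$

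Since $ES_n^2$ and $Er_n^2$ are bounded, the last integrand has expected absolute value at most

$$4mE|r_n|+K\min(m,n^{-1/2}).$$

This is bounded by $Km$, and it tends to zero in $\mu$-measure by Proposition 1. By dominated convergence, the last integral in (B.1) is $o_p(1)$. The central limit theorem for $\bar Z$ completes the proof. □

*Proof of Theorem 1, part 2.* Since $D$ is continuous and $q=0$, we have $D=0$ on $\mathcal I_1\times\mathcal I_2$. Thus $n\hat q=\|S_n+r_n\|^2$, and $\|r_n\|\to0$ in probability by Proposition 1. It remains to find the limit of $\|S_n\|^2$.

Take $u\le u'$ in $\mathcal I_1$, and write $a'$ for $a$ at level $u'$. Then

$$aa'=\Gamma(u,u')+(1-u')a-ua',$$

and a similar formula holds for $b$. Every $a$ with level in $\mathcal I_1$ is uncorrelated with every $b$ with level in $\mathcal I_2$. It follows that the processes $ab$, $a$ and $b$ are mutually uncorrelated on $\mathcal I_1\times\mathcal I_2$, with the covariances of $B$, $B_1$ and $B_2$. Hence $\xi=ab-ga-hb$ has the same covariance as $G$, and

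$$E\|\xi\|^2=E\|G\|^2=1+\int\Big\{\frac{g^2}{w(v)}+\frac{h^2}{w(u)}\Big\}d\mu. \tag{B.2}$$

If $\mathcal I_1$ is a union of intervals, differentiating $D(u,v)=\int_0^ug(x,v)\,dx$ shows that $g=0$ $\mu$-almost everywhere. If $\mathcal I_1$ is finite, (C2) makes the term involving $g$ finite. The same applies to $h$, so (B.2) is finite.

Let $(e_j)$ be an orthonormal basis of $L^2(\nu)$ consisting of eigenvectors of the common covariance operator. Then $\sum_j\lambda_j<\infty$ and $\|S_n\|^2=\sum_j\langle S_n,e_j\rangle^2$. By the multivariate central limit theorem, the first $N$ coordinates converge jointly to independent $N(0,\lambda_j)$ variables. The sum of the remaining squares has mean $\sum_{j>N}\lambda_j$ for every $n$. Letting $n\to\infty$ and then $N\to\infty$ gives

$$\|S_n\|^2\to_d\sum_j\lambda_j\chi_j^2(1).$$

Expanding $G$ in the same basis shows that this is the law of $\|G\|^2$.

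Finally, if $g=h=0$ $\mu$-almost everywhere, then $G=B$. Otherwise (B.2) gives $E\|G\|^2>1=E\|B\|^2$, and the two laws differ. □

*Proof of Theorem 2.* We have

$$D(u,v)=\int_0^vh(u,y)\,dy=-\int_v^1h(u,y)\,dy .$$

Suppose $\mathcal I_2$ is a union of intervals. If $q=0$, differentiation in $v$ gives $H_0$. Conversely, if $H_0$ holds and $\mathcal I_2$ is anchored, then for $\mu$-almost every $(u,v)$ one of these two integrals has an integrand that vanishes almost everywhere. Hence $q=0$. Parts 1 and 2 now follow from Theorem 1, and part 3 follows from Examples 1 and 2. □

## REFERENCES

[1] Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23** 193–212.

[2] Beare, B. K. and Kaji, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

[3] Berghaus, B., Bücher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli* **23** 743–772.

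[4] Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2** 1034–1039.

[5] Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* **32** 485–498.

[6] Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: Empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.* **42** 1598–1634.

[7] de Wet, T. (1980). Cramér–von Mises tests for independence. *J. Multivariate Anal.* **10** 38–50.

[8] Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32** 506–523.

[9] Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* **18** 764–782.

[10] Zhang, X., Yao, S. and Shao, X. (2018). Conditional mean and quantile dependence testing in high dimension. *Ann. Statist.* **46** 219–246.

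[11] Zhu, L., Zhang, Y. and Xu, K. (2018). Measuring and testing for interval quantile dependence. *Ann. Statist.* **46** 2683–2710.
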